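\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\hat\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Mutual Information Collapse in Nonlinear $\beta$-VAEs:\\ Sharp Bounds at Every Stationary Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong regularization makes the latent code of a $\beta$-VAE uninformative. Vu, Wan and Wei proved this for Gaussian data, a linear encoder, and a linear decoder with learned covariance: when $\beta>1$, their fixed-point iteration drives the latent-factor mutual information to zero. We show that linearity is unnecessary, and we quantify the role of Gaussianity. For Gaussian data, any prior, any encoder and any nonlinear decoder mean, the mutual information is at most $21(\eps+\delta)/\alpha^2$ whenever $\eps+\delta\le\alpha^2/100$. Here $\alpha=1-1/\beta$, $\eps$ is the inference gap, and $\delta$ is the optimality gap of the decoder's output layer and covariance. Thus every stationary model is collapsed. For non-Gaussian data with standardized Fisher information $\cJ$, the encoder of every stationary model has Fisher information at most $\cJ/(4\beta(\beta-1))$, and this bound is attained for each $\beta>1$. The upper bounds extend to the $\lambda\beta$-VAE. For linear-Gaussian data we determine exactly how much factor information a stationary model of any architecture can keep. For $\beta>1$, it is zero if and only if $\beta\ge1+2\lambda\|\Sigma_Y\|_2$.
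\end{abstract}

\section{Introduction}

A variational autoencoder (VAE) \cite{kingma} is useful for disentanglement only if its latent code $X$ carries information about the factors $V$ behind an observation $Y$. The $\beta$-VAE \cite{higgins} encourages a factorized code by multiplying the Kullback--Leibler (KL) term of its loss by $\beta$. When $\beta$ is too large, scores such as MIG \cite{chen} and SAP \cite{kumar} fall.

Vu, Wan and Wei \cite{vww} traced this failure to a loss of mutual information. Their main result (Theorem~3.2 there) concerns Gaussian data and a linear-Gaussian VAE with learned decoder covariance. For $\beta>1$, iterating the stationarity equations converges to the trivial model, so $I(X;V)\to0$. The proof uses a closed recursion for the encoder matrix, and their evidence for nonlinear models is experimental. They also study the $\lambda\beta$-VAE \cite{vu}, which adds a squared reconstruction penalty, without determining its collapse threshold.

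Three questions remain. Can a nonlinear decoder sustain an informative stationary point that a linear one cannot? What survives when the data are not Gaussian? How much information does $\lambda$ restore? Analyzing global minimizers does not settle them, since training can stop at other stationary points. Neither does a stability analysis of the collapsed point. We answer all three through inequalities that hold at every stationary point. They use optimality only in the encoder, the output layer and the decoder covariance, so the decoder's hidden layers may be arbitrary.

\subsection*{Summary of Contributions}
\begin{itemize}
\item \textbf{Collapse for Every Architecture:} For Gaussian data we bound the mutual information by two optimality gaps, with constants independent of the dimension, the architecture and the optimizer. We deduce collapse of nonlinear alternating training from every initialization (Theorem~\ref{thm:main}). The theorem of \cite{vww} is the linear case.
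\item \textbf{A Sharp Extension to Non-Gaussian Data:} The information kept at stationarity is controlled by the Fisher distance of the data from a Gaussian (Theorem~\ref{thm:nongauss}). For the $\beta$-VAE, our bound on the encoder's Fisher information is attained at every $\beta>1$ (Proposition~\ref{prop:sharp}).
\item \textbf{The Exact Extent of $\lambda$-Restoration:} For linear-Gaussian data, all $\beta>1$ and all $\lambda\ge0$, we compute the largest $I(X;V)$ over stationary models of all architectures (Theorem~\ref{thm:ceiling}).
\end{itemize}

\section{Related Work}

\paragraph{Collapse in Linear Models.}
Lucas et al.\ \cite{lucas} relate linear VAEs to probabilistic PCA. Wang and Ziyin \cite{wang} find their global minima and collapse thresholds. Ichikawa and Hukushima \cite{ih24,ih25} obtain thresholds in high-dimensional limits. The closest work is \cite{vww}, from which we take the objective, the learned full covariance and the linear fixed-point iteration.

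\paragraph{Local Stability of Collapse.}
Dai et al.\ \cite{dai} show that nonlinear decoders can create collapsed local minima. Li et al.\ \cite{li} derive a stability criterion for the trivial solution of a nonlinear Gaussian VAE with fixed decoder variance. Doutsas and Figliuzzi \cite{doutsas} find the threshold between saddle point and local minimum for affine decoders, covering many priors and likelihoods. These results describe a neighborhood of collapse. They do not exclude informative stationary points elsewhere.

\paragraph{Rate and Distortion.}
For Gaussian data, collapse of the \emph{global minimizers} at $\beta>1$ follows from the rate-distortion bounds of Alemi et al.\ \cite{alemi}. Likewise, the model that attains our bound in Theorem~\ref{thm:ceiling} is built from the classical reverse water-filling channel \cite{cover}. Our contribution is the bound at all other stationary points. The Gibbs form of the optimal encoder is standard \cite{rose,rezende}, and the inference gap is the tempered version of the one studied in \cite{cremer}.

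\paragraph{Stein Identities and Fisher Information.}
Xu, Fazel and Du \cite{xu} use Stein's identity to prove global convergence of gradient EM when a mixture with fixed identity covariances is fitted to one Gaussian. This corresponds to a finite latent space and $\beta=1$. We use the same integration by parts, together with stationarity in the covariance and a remainder term for non-Gaussian data. We also use the inequalities of Stam \cite{stam} and Gross \cite{gross}, and the projection argument of Blachman \cite{blachman}.

\section{Nonlinear Framework}

\subsection{Data, Encoders and Decoders}

Observations are $Y=G(V,\tilde Z)\in\R^n$, where $G$ is measurable and the noise $\tilde Z$ is independent of the factors $V\in\R^s$. We assume that $Y$ has mean zero and covariance $\Sigma_Y\succ0$, with eigenvalues $\mu_1\ge\dots\ge\mu_n$. We also assume that $Y$ has a weakly differentiable density $p$ whose \emph{standardized Fisher information}
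\[
\cJ=\E\bigl[\nabla\log p(Y)^\top\Sigma_Y\nabla\log p(Y)\bigr]-n
\]
is finite. This number is nonnegative and vanishes exactly for Gaussian $Y$. It is finite whenever $Y$ contains independent additive noise $\cN(0,\sigma^2\Id)$, since then $\cJ\le\tr\Sigma_Y/\sigma^2-n$. The \emph{linear-Gaussian data model} of \cite{vww} is $Y=\Gamma V+\tilde Z$, where $V$ has independent nondegenerate centered Gaussian coordinates and $\tilde Z\sim\cN(0,\sigma^2\Id)$ with $\sigma>0$.

The code $X$ takes values in any standard Borel space, with any prior $\pi$. An encoder is any Markov kernel $q(dx|y)$, and $X$ is conditionally independent of $(V,\tilde Z)$ given $Y$. A decoder is $\cN(f(x),\Sigma)$, where $f$ is any measurable function and $\Sigma\succ0$. A \emph{model} is a triple $(q,f,\Sigma)$. Expectations refer to $X\sim q(\cdot|Y)$ unless stated otherwise. Information is measured in nats.

\subsection{Variational Objective and Optimality Gaps}

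For $\beta>0$ and $\lambda\ge0$ the loss is
\begin{equation}\label{eq:loss}
\cL(q,f,\Sigma)=-\E\log\cN(Y;f(X),\Sigma)+\beta R(q)+\lambda\E|Y-f(X)|^2,
\qquad R(q)=\E\,\KL(q(\cdot|Y)\|\pi).
\end{equation}
The case $\lambda=0$ is the $\beta$-VAE. The penalty is applied to the decoder mean, which is the convention that gives the stationarity equations of \cite[Lemma~4.2]{vww}. Put
\[
M=\frac{\Sigma^{-1}+2\lambda\Id}{\beta},\qquad \beta_c=1+2\lambda\mu_1,\qquad \rho=\frac{\beta_c}{\beta},\qquad \alpha=1-\rho .
\]

Consider a model of finite loss. Let $\hat f(X)$ be the least-squares prediction of $Y$ by an affine function of $f(X)$, and let $\hS$ be the covariance of the residual. We call $(\hat f,\hS)$ the \emph{refit}. If $f$ is a network with an affine output layer, the refit changes only that layer and the covariance. The \emph{inference gap} and the \emph{output gap} are
\[
\eps=\frac{\cL(q,f,\Sigma)-\min_{q'}\cL(q',f,\Sigma)}{\beta},\qquad
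\delta=\frac{\cL(q,f,\Sigma)-\cL(q,\hat f,\hS)}{\beta},
\]
where the minimum is over all encoders. A model is \emph{stationary} if $\eps=\delta=0$. Vanishing gradients in the output layer and in $\Sigma$ are the normal equations of least squares, so they imply $\delta=0$. A sequence of models is \emph{asymptotically stationary} if its losses are bounded above and $\eps_t+\delta_t\to0$. We write $I_t$ for mutual information under the $t$-th model.

\subsection{Informational Collapse for Arbitrary Architectures}

We begin with the stationarity conditions.

\begin{lemma}[Nonlinear Stationary Point]\label{lem:stat}
For a fixed decoder, the loss is minimized by
\[
q^*(dx|y)\propto\exp\bigl(-\tfrac12(y-f(x))^\top M(y-f(x))\bigr)\,\pi(dx),
\]
and the minimum is finite. Every model of finite loss satisfies $\hS\succ0$ and
\begin{align}
\eps&=\E\,\KL\bigl(q(\cdot|Y)\|q^*(\cdot|Y)\bigr),\label{eq:eps}\\
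2\delta&=\E(f-\hat f)^\top M(f-\hat f)+\beta^{-1}\bigl[\tr(\Sigma^{-1}\hS)-\log\det(\Sigma^{-1}\hS)-n\bigr],\label{eq:delta}\\
\cL&\ge h(Y)+(\beta-1)R(q),\label{eq:coercive}
\end{align}
where the differential entropy $h(Y)$ is finite.
\end{lemma}

A \emph{refit iteration} starts from any decoder $(f_0,\Sigma_0)$. At step $t$ it takes $q_t$ to be the optimal encoder for $(f_t,\Sigma_t)$. It then chooses any decoder with
\[
\cL(q_t,f_{t+1},\Sigma_{t+1})\le\cL(q_t,\hat f_t,\hS_t).
\]
For example, it may refit the output layer and then train all layers by any descent method.

\begin{theorem}[Nonlinear Informational Collapse]\label{thm:main}
Let $Y$ be Gaussian and $\beta>\beta_c$. For the $\beta$-VAE this means $\beta>1$.
\begin{enumerate}
\item[(a)] Every model of finite loss with $\eps+\delta\le\alpha^2/100$ satisfies
\[
I(X;V)\le I(X;Y)\le\frac{21(\eps+\delta)}{\alpha^2}.
\]
Up to null sets, the only stationary model is $(q,f,\Sigma)=(\pi,0,\Sigma_Y)$.
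\item[(b)] Every refit iteration satisfies $\sum_tI_t(X;Y)<\infty$, $\E|f_t(X)|^2\to0$ and $\Sigma_t\to\Sigma_Y$.
\item[(c)] Let $g$ be a fixed finite-dimensional feature map. Assume that $\E_\pi e^{c|g|^2}<\infty$ for some $c>0$, and that $\pi(g\in H)=0$ for every affine hyperplane $H$. For decoders $f=Ag+b$, alternating exact minimization over $q$ and $(A,b,\Sigma)$ gives $(A_t,b_t,\Sigma_t)\to(0,0,\Sigma_Y)$ from every initialization, and
\[
I_t(X;V)\le R(q_t)\le(\rho+o(1))^{2t}.
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch.} We compare $q$ with the encoder that first adds Gaussian noise to its input, rescaled to preserve the data distribution. The noise lowers the KL term and raises the reconstruction term. Maximum entropy bounds the saving from below in terms of $\hS$, and a small output gap bounds the cost from above in terms of the same matrix. To first order the cost is at most $\rho$ times the saving. Since $\rho<1$, a nearly optimal encoder must have little to save. Part (b) follows because the output gaps are summable. Part (c) follows from a nonlinear version of the recursion in \cite{vww}. Appendix~\ref{app:main} contains the proof.

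\medskip
To recover the theorem of \cite{vww}, take $\lambda=0$, $\pi=\cN(0,\Id_m)$, $g(x)=x$ and $b_0=0$. Then $q^*(\cdot|y)=\cN(By,\Sigma_W)$ with $\Sigma_W=(\Id+A^\top MA)^{-1}$ and $B=\Sigma_WA^\top M$, so the iteration in (c) is theirs.

Part (a) also applies to restricted encoders, such as amortized diagonal Gaussians. If such a model has $\delta=0$, its inference gap must be at least $\alpha^2\min\{1/100,\,I(X;Y)/21\}$.

\subsection{Informational Collapse for Non-Gaussian Data}

We measure the sensitivity of the optimal encoder to its input by the Fisher information
\[
\Phi=\E_*\bigl[w^\top\Sigma_Y w\bigr],\qquad w=\nabla_y\log\frac{dq^*(\cdot|y)}{d\pi}(X)\Big|_{y=Y},
\]
where $\E_*$ refers to $X\sim q^*(\cdot|Y)$.

\begin{theorem}[Information Requires Non-Gaussianity]\label{thm:nongauss}
Let $\beta>\beta_c$. Every asymptotically stationary sequence, in particular every stationary model and every refit iteration, has the following properties.
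\begin{enumerate}
\item[(a)] It satisfies
\[
\limsup_t\Phi_t\le\frac{\beta_c^2\,\cJ}{4\beta(\beta-\beta_c)},\qquad
\limsup_tI_t(X;Y)\le\frac{\beta\,\cJ}{4(\beta-\beta_c)} .
\]
\item[(b)] If the law of $\Sigma_Y^{-1/2}Y$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(\varphi^2)\le2C_{\rm LS}\E|\nabla\varphi|^2$, then
\[
\limsup_tI_t(X;Y)\le\frac{C_{\rm LS}\,\beta_c^2\,\cJ}{8\beta(\beta-\beta_c)} .
\]
\item[(c)] Suppose that $Y$ is a linear image of finitely many independent variables $\chi_j$ with mean zero and variance one. Suppose that $\E[\chi_j\varphi(\chi_j)]\le\kappa\,\E\varphi'(\chi_j)$ for all $j$ and all smooth nondecreasing $\varphi$ of linear growth. If $\beta>\kappa\beta_c$, then $I_t(X;Y)\to0$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch.} The posterior mean of $Mf(X)$ is the gradient of a convex function of $y$, whose Hessian is the encoder's Fisher matrix. We integrate this Hessian by parts and substitute the normal equations. The only term that can offset the contraction pairs the nonlinear part of the posterior mean with the nonlinear part of $\nabla\log p$. Completing a square bounds it. See Appendix~\ref{app:nongauss}.

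\medskip
Part (b) covers $Y=G_0(V)+\tilde Z$ with Gaussian $V$ and $\tilde Z$ and any Lipschitz $G_0$, because Lipschitz images of a Gaussian inherit its logarithmic Sobolev inequality \cite{gross}. For such nonlinear data and fixed $\lambda$, the information at stationarity is $O(\beta^{-2})$, uniformly over architectures.

In part (c), Gaussian variables have $\kappa=1$. A uniform variable on $[-\sqrt3,\sqrt3]$ satisfies $\E[\chi\varphi(\chi)]=\E[\frac12(3-\chi^2)\varphi'(\chi)]$, so it has $\kappa=3/2$. Hence, for linear mixtures of independent uniform factors with Gaussian noise, every stationary $\beta$-VAE with $\beta>3/2$ is uninformative.

\section{Metric Degeneracy and the Limits of Restoration}

\subsection{Bounds on the Metrics}

Let $X\in\R^m$. We use the metrics as defined in \cite[Section~4.1]{vww}. SAP averages, over factors $V_j$, the gap between the two largest squared correlations with a coordinate of $X$. MIG averages the corresponding gap in mutual information, divided by a normalizer $H(V_j)$ that we assume positive. The metric $I_m$ is the maximum of $\sum_kI(X_k;V_{P_k})$ over partitions $(P_1,\dots,P_m)$ of the factors.

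\begin{corollary}[Nonlinear Metric Degeneracy]
If the factors are independent and Gaussian, then
\[
I_m\le I(X;V),\qquad \mathrm{SAP}\le\frac{2I(X;V)}{s},\qquad \mathrm{MIG}\le\frac{I(X;V)}{s\min_jH(V_j)} .
\]
The three metrics therefore inherit the bounds of Theorems~\ref{thm:main} and~\ref{thm:nongauss}. For linear-Gaussian data and $\beta>\beta_c$, they tend to zero along every asymptotically stationary sequence.
\end{corollary}

\begin{proof}
Independence gives $\sum_kI(X;V_{P_k})\le I(X;V)$ for every partition. If $r$ is the correlation between $X_i$ and the Gaussian variable $V_j$, maximum entropy gives $I(X;V_j)\ge-\frac12\log(1-r^2)\ge r^2/2$. Bound each gap by its larger term and apply data processing.
\end{proof}

\subsection{The Exact Extent of $\lambda$-Restoration}

The next result also covers $1<\beta\le\beta_c$.

\begin{theorem}[Maximal Stationary Information]\label{thm:ceiling}
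Assume the linear-Gaussian data model with $\Gamma\ne0$. Let $\beta>1$, $\lambda\ge0$ and $\tau=(\beta-1)/(2\lambda)\in(0,\infty]$. Every asymptotically stationary sequence satisfies
\[
\limsup_tI_t(X;V)\le I_{\max}:=-\frac12\sum_{i=1}^n\log\Bigl[1-\Bigl(1-\frac{\sigma^2}{\mu_i}\Bigr)\Bigl(1-\frac{\tau}{\mu_i}\Bigr)_+\Bigr].
\]
For every $m\ge s$, a stationary linear model with prior $\cN(0,\Id_m)$ attains $I_{\max}$. In particular, a stationary model with $I(X;V)>0$ exists if and only if $\beta<1+2\lambda\mu_1$.
\end{theorem}

\noindent\textit{Proof Sketch.} The encoder's Fisher matrix is symmetric, and at stationarity this forces $\Sigma$ to commute with $\Sigma_Y$. In each common eigendirection the model is either inactive or has residual variance at least $\tau$. This bounds the Fisher matrix, and the bound passes through the observation noise to $V$. See Appendix~\ref{app:ceiling}.

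\paragraph{Consequences for Hyperparameter Selection.}
The value $I_{\max}$ depends on $(\beta,\lambda)$ only through $\tau$. A fixed $\lambda$ postpones collapse to $\beta=\beta_c$. To keep a prescribed positive amount of information as $\beta$ grows, $\lambda$ must grow at least in proportion to $\beta-1$, whatever the architecture.

\section{Sharpness on Solvable Models}

We evaluate the bounds on two explicit families, both with $n=1$, $\lambda=0$ and $V=Y$.

\subsection{Linear-Gaussian Regime}

Let $Y$ and $\pi$ be standard Gaussian, and let $0<a<1$. Take $q(\cdot|y)=\cN(ay,1-a^2)$, $f(x)=ax$ and $\Sigma=1-a^2$. Then $\delta=0$. With $S=a^2/(1-a^2)$ and $v=(1+S)/(\beta+S)$, a Gaussian integral gives
\[
I(X;Y)=\tfrac12\log(1+S),\qquad \eps=\tfrac12\bigl[\log(\beta v)+\beta^{-1}-v\bigr].
\]
At $\beta=1$ all these models are stationary, so the condition $\beta>1$ is necessary. For $\beta>1$ and $S\to0$ we have $\eps/I(X;Y)\to\alpha^2$, so the factor $\alpha^{-2}$ in Theorem~\ref{thm:main}(a) is optimal. As $S\to\infty$ the information diverges, while $\eps\to\frac12[-\log(1-\alpha)-\alpha]$. This limit is at most $\alpha^2/2$ for $\alpha\le1/2$. Hence a smallness condition of order $\alpha^2$ is also necessary.

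\subsection{Non-Gaussian Regime}

\begin{proposition}[Equality for Every $\beta>1$]\label{prop:sharp}
For each $\beta>1$ there are a smooth data density and a stationary model with
\[
\Phi=\frac{\cJ}{4\beta(\beta-1)}>0 .
\]
\end{proposition}

The density is proportional to $(\cosh y)^{2\beta}e^{-y^2/(2v)}$ for a suitable $v$, and the code is binary. Appendix~\ref{app:sharp} gives the construction. In particular, no value of $\beta$ forces exact collapse for all data distributions.

\section{Conclusion}

The collapse found in \cite{vww} does not depend on linear networks. For Gaussian data it occurs at the same threshold for every architecture, and it is stable under small optimization errors. Beyond Gaussian data, the information that remains at stationarity is bounded by the standardized Fisher information. The penalty $\lambda$ moves the Gaussian threshold to $1+2\lambda\|\Sigma_Y\|_2$ and restores an exactly computable amount of information below it.

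As in \cite{vww}, our theorems concern the population loss and a Gaussian decoder with one learned full covariance. They do not cover diagonal decoder covariances or Bernoulli decoders. The inference gap is measured against all encoders, so a model that is optimal only within a restricted encoder family need not be stationary in our sense. Sharp thresholds in those settings remain open.

\begin{thebibliography}{99}\small
\bibitem{alemi} A. Alemi, B. Poole, I. Fischer, J. Dillon, R. Saurous and K. Murphy. Fixing a broken ELBO. ICML, 2018.
\bibitem{blachman} N. Blachman. The convolution inequality for entropy powers. IEEE Trans. Inform. Theory 11, 1965.
\bibitem{chen} R. T. Q. Chen, X. Li, R. Grosse and D. Duvenaud. Isolating sources of disentanglement in variational autoencoders. NeurIPS, 2018.
\bibitem{cover} T. Cover and J. Thomas. Elements of Information Theory, 2nd ed. Wiley, 2006.
\bibitem{cremer} C. Cremer, X. Li and D. Duvenaud. Inference suboptimality in variational autoencoders. ICML, 2018.
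\bibitem{dai} B. Dai, Z. Wang and D. Wipf. The usual suspects? Reassessing blame for VAE posterior collapse. ICML, 2020.
\bibitem{doutsas} D. Doutsas and B. Figliuzzi. Beyond Gaussian and Dirichlet $\beta$-VAEs: critical thresholds for the local stability of posterior collapse. arXiv:2612.25602, 2026.
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math. 97, 1975.
\bibitem{higgins} I. Higgins et al. $\beta$-VAE: learning basic visual concepts with a constrained variational framework. ICLR, 2017.
\bibitem{ih24} Y. Ichikawa and K. Hukushima. Learning dynamics in linear VAE: posterior collapse threshold, superfluous latent space pitfalls, and speedup with KL annealing. arXiv:2310.15440.
\bibitem{ih25} Y. Ichikawa and K. Hukushima. High-dimensional asymptotics of VAEs: threshold of posterior collapse and dataset-size dependence of rate-distortion curve. arXiv:2309.07663.
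\bibitem{kingma} D. Kingma and M. Welling. Auto-encoding variational Bayes. ICLR, 2014.
\bibitem{kumar} A. Kumar, P. Sattigeri and A. Balakrishnan. Variational inference of disentangled latent concepts from unlabeled observations. ICLR, 2018.
\bibitem{li} Z. Li, F. Zhang, Z. Zhang and Y. Chen. Posterior collapse as a phase transition in variational autoencoders. arXiv:2510.01621, 2025.
\bibitem{lucas} J. Lucas, G. Tucker, R. Grosse and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. NeurIPS, 2019.
\bibitem{rezende} D. Rezende and F. Viola. Taming VAEs. arXiv:1810.00597, 2018.
\bibitem{rose} K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. Proc. IEEE 86, 1998.
\bibitem{stam} A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control 2, 1959.
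\bibitem{vu} M. Vu. PhD thesis, 2025. Cited in \cite{vww} as the origin of the $\lambda\beta$-VAE.
\bibitem{vww} M. Vu, X. Wan and S. Wei. Mutual information collapse explains disentanglement failure in $\beta$-VAEs. arXiv:2602.09277, 2026.
\bibitem{wang} Z. Wang and L. Ziyin. Posterior collapse of a linear latent variable model. NeurIPS, 2022.
\bibitem{xu} W. Xu, M. Fazel and S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. arXiv:2407.00490, 2024.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In the appendices we whiten the data, replacing $(Y,f,\Sigma)$ by $(\Sigma_Y^{-1/2}Y,\ \Sigma_Y^{-1/2}f,\ \Sigma_Y^{-1/2}\Sigma\Sigma_Y^{-1/2})$. This shifts $\cL$ and $h(Y)$ by the same constant and preserves $\eps$, $\delta$, $\cJ$, $\Phi$ and all mutual informations. The symbol $\Sigma_Y$ still denotes the original covariance. Now $\Cov Y=\Id$ and
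\[
M=(\Sigma^{-1}+D)/\beta,\qquad D=2\lambda\Sigma_Y,\qquad \ell:=\|D\|_2=\beta_c-1 .
\]
The normal equations give $\E\hat f=0$ and $\E\hat f\hat f^\top=\E\hat fY^\top=\Id-\hS$. In particular $\hS\preceq\Id$. Define
\begin{gather*}
U(x,y)=\tfrac12(y-f(x))^\top M(y-f(x)),\qquad F(y)=-\log\E_\pi e^{-U(\cdot,y)}\in[0,\infty),\\
\theta=Mf,\qquad \Lambda(y)=\tfrac12y^\top My-F(y)=\log\E_\pi e^{\theta^\top y-f^\top Mf/2}.
\end{gather*}
Then $\cL=\frac12\log\det\Sigma+\beta(\E U+R)+\text{const}$. The density of $q^*$ with respect to $\pi$ is
\begin{equation}\label{eq:gibbs}
q^*(x|y)=e^{F(y)-U(x,y)}=\exp\bigl(\theta(x)^\top y-\tfrac12f(x)^\top Mf(x)-\Lambda(y)\bigr).
\end{equation}
The function $\Lambda$ is a finite log-Laplace transform, so it is smooth and convex, with
\[
\bar\theta(y):=\nabla\Lambda(y)=\E_*[\theta\mid Y=y],\qquad \nabla^2\Lambda(y)=\Cov_*(\theta\mid Y=y).
\]
It lies between an affine function and $\frac12y^\top My$. By convexity, $\bar\theta$ has at most linear growth.

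We use two standard facts. The \emph{maximum entropy bound} says that $h(Y|\mathcal F)\le\frac12\log\det(2\pi e\,\mathcal E)$ if some $\mathcal F$-measurable predictor of $Y$ has error second-moment matrix $\mathcal E$. The \emph{entropy inequality} says that $\E_\nu\varphi\le\KL(\nu\|\nu')+\log\E_{\nu'}e^\varphi$.

\subsection{Preliminaries for General Data}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
For each $y$ we have $\E_{q(\cdot|y)}U+\KL(q(\cdot|y)\|\pi)=F(y)+\KL(q(\cdot|y)\|q^*(\cdot|y))$. This identifies the minimizer and proves \eqref{eq:eps}. From $U(x,y)\le2U(x,y')+(y-y')^\top M(y-y')$ and $\E_\pi e^{-2U}\ge(\E_\pi e^{-U})^2$ we get
\begin{equation}\label{eq:F}
F(y)\le2F(y')+(y-y')^\top M(y-y').
\end{equation}
Taking $y'=0$ shows that $\E F(Y)<\infty$, so the minimum is finite.

The Gaussian logarithmic Sobolev inequality \cite{gross} gives $\KL(p\|\cN(0,\Id))\le\cJ/2$, so $h(Y)$ is finite. Finite loss implies $\E|f|^2<\infty$ and $R<\infty$. The maximum entropy bound gives
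\begin{equation}\label{eq:rate}
R\ge I(X;Y)\ge h(Y)-\tfrac12\log\det(2\pi e\hS),
\end{equation}
so $\hS\succ0$. The residual $Y-\hat f$ is orthogonal to $\hat f-f$. Hence
\[
\E(Y-f)(Y-f)^\top=\hS+\E(f-\hat f)(f-\hat f)^\top,
\]
and substitution in the loss proves \eqref{eq:delta}. In particular $\delta\ge0$, so $\cL\ge\frac12\log\det(2\pi e\hS)+\beta R$. With \eqref{eq:rate} this proves \eqref{eq:coercive}.
\end{proof}

Along a refit iteration, $\eps_t=0$ and $\cL_{t+1}\le\cL_t-\beta\delta_t$. For $\beta>1$, \eqref{eq:coercive} therefore gives
\begin{equation}\label{eq:summable}
\sum_t\delta_t<\infty,\qquad\sup_tR(q_t)<\infty .
\end{equation}
Thus refit iterations are asymptotically stationary.

\begin{lemma}[Information and Correlation]\label{lem:info}
Consider a model of finite loss and a $\sigma$-field $\mathcal G\subset\sigma(V,\tilde Z)$. With $\bar Y=\E[Y|\mathcal G]$,
\[
I(X;V,\tilde Z\mid\mathcal G)\le\eps+\E\,\theta^\top(Y-\bar Y).
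\]
In particular, $I(X;Y)\le\eps+k$, where $k:=\E\,\theta^\top Y$.
\end{lemma}

\begin{proof}
The conditional information is the minimum of $\E\,\KL(q(\cdot|Y)\|\nu)$ over $\mathcal G$-measurable kernels $\nu$. Choose $\nu=q^*(\cdot|\bar Y)$. By \eqref{eq:eps} and \eqref{eq:gibbs}, its value is $\eps+\E[\theta^\top(Y-\bar Y)-\Lambda(Y)+\Lambda(\bar Y)]$. Jensen's inequality gives $\E\Lambda(\bar Y)\le\E\Lambda(Y)$. For the last claim take $\mathcal G$ trivial.
\end{proof}

\subsection{Adding Noise to the Encoder Input}

For the rest of this appendix $Y\sim\cN(0,\Id)$. Put $S=\hS^{-1}-\Id\succeq0$ and $T=\tr S$.

\begin{lemma}[Input Noise]\label{lem:noise}
For every model of finite loss and every $u\in(0,1)$,
\[
\tfrac12\log\det(\Id+uS)\le(1-\sqrt{1-u})\,k+\eps .
\]
\end{lemma}

\begin{proof}
Let $r=\sqrt{1-u}$ and $Y'=rY+\sqrt u\,W$, where $W\sim\cN(0,\Id)$ is independent of $(X,Y)$. Then $Y'$ has the law of $Y$. Let $q'$ be the conditional law of $X$ given $Y'$, regarded as an encoder.

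Both encoders give $X$ the same marginal $q_X$. Since $R(q)=I(X;Y)+\KL(q_X\|\pi)$ and $X\to Y\to Y'$ is a Markov chain,
\[
R(q)-R(q')=I(X;Y)-I(X;Y')=I(X;Y\mid Y').
\]
Also $\E U(X,Y')-\E U(X,Y)=\E\,\theta^\top(Y-Y')=(1-r)k$. The definition of $\eps$ now gives $I(X;Y\mid Y')\le(1-r)k+\eps$.

Given $Y'$, the vector $Y$ is Gaussian with covariance $u\Id$. The pair $(X,Y')$ determines $\hat f$ and $Y'-r\hat f=r(Y-\hat f)+\sqrt u\,W$. The best linear predictor of $Y-\hat f$ from the latter has error covariance $(\hS^{-1}+r^2u^{-1}\Id)^{-1}$. By the maximum entropy bound,
\[
I(X;Y\mid Y')\ge\tfrac12\log\det(u\hS^{-1}+r^2\Id)=\tfrac12\log\det(\Id+uS).\qedhere
\]
\end{proof}

\subsection{Proof of Parts (a) and (b)}

\emph{Step 1: an upper bound on $k$.} By \eqref{eq:delta}, each eigenvalue $x$ of $\Sigma^{-1}\hS$ satisfies $x-1-\log x\le2\beta\delta$. Put $z=2\sqrt{\beta\delta}$ and $\eta=z+z^2/2$. Since $\log(1+\eta)\le z$, we have $\eta-\log(1+\eta)\ge z^2/2=2\beta\delta$. Hence $x\le1+\eta$, that is, $\Sigma^{-1}\preceq(1+\eta)\hS^{-1}$. Moreover $\eta/\beta\le2\sqrt\delta+2\delta\le0.22\,\alpha$. As $0\preceq\Id-\hS\preceq S$,
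\[
\hat k:=\E\hat f^\top M\hat f=\tr\bigl(M(\Id-\hS)\bigr)\le\frac{1+\eta+\ell}{\beta}\,T\le(1-0.78\,\alpha)T .
\]
By orthogonality, $k=\E f^\top M\hat f=\hat k+\E(f-\hat f)^\top M\hat f$. Cauchy--Schwarz and \eqref{eq:delta} bound the last term by $\sqrt{2\delta T}\le\alpha T/4+2\delta/\alpha$. Therefore
\begin{equation}\label{eq:k}
k\le\bar k:=(1-\alpha/2)T+2\delta/\alpha .
\end{equation}

\emph{Step 2: a bound on $T$.} The inequality $\log(1+x)\ge2x/(2+x)$ for $x\ge0$ gives $\frac12\log\det(\Id+uS)\ge uT/(2+uT)$. Also $1-\sqrt{1-u}\le u/(2-u)$. Lemma~\ref{lem:noise} yields
\[
\frac{2-u}{2+uT}\,T\le\bar k+\frac{2\eps}{u}.
\]
Choose $u=\alpha/(2(1+T))$. The fraction on the left equals $1-\frac{\alpha/2}{2+uT}\ge1-\alpha/4$. Substituting \eqref{eq:k} and multiplying by $4\alpha$ gives
\[
\alpha^2T\le8\delta+16\eps(1+T).
\]
Since $16\eps\le0.16\,\alpha^2$, it follows that
\begin{equation}\label{eq:T}
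T\le(10\delta+20\eps)/\alpha^2 .
\end{equation}

\emph{Step 3: conclusion.} By Lemma~\ref{lem:info}, \eqref{eq:k} and \eqref{eq:T},
\[
I(X;Y)\le\eps+T+2\delta/\alpha\le(21\eps+12\delta)/\alpha^2 .
\]
Data processing gives $I(X;V)\le I(X;Y)$. If $\eps=\delta=0$, then $T=0$, so $\Sigma=\hS=\Id$ and $f(X)=\hat f(X)=0$ almost surely. Since $q=q^*$ has a positive density, $f=0$ holds $\pi$-almost everywhere, and hence $q^*=\pi$. This proves (a).

For (b), \eqref{eq:summable} shows that every $I_t(X;Y)$ is finite and that (a) applies for all large $t$. Hence $\sum_tI_t(X;Y)<\infty$. By \eqref{eq:T}, $\hS_t\to\Id$ and $\E|\hat f_t|^2=\tr(\Id-\hS_t)\to0$. Then \eqref{eq:delta} gives $\Sigma_t\to\Id$ and $\E|f_t-\hat f_t|^2\to0$. \qed

\subsection{Proof of Part (c)}

Write $\E_t$ and $\Cov_t$ for moments under $q_t$. The entropy inequality and $R(q_t)<\infty$ give $\E_t|g|^2<\infty$. The matrix $\Cov_t(g)$ is nonsingular because $q_t$ has a positive density. The decoder update is least squares:
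\begin{equation}\label{eq:ls}
A_{t+1}=\Cov_t(Y,g)\Cov_t(g)^{-1},\qquad b_{t+1}=-A_{t+1}\E_tg .
\end{equation}
Affine functions of $f_t$ are affine in $g$, so this is a refit iteration and (b) applies.

\emph{Step 1: the weights tend to zero.} Suppose not. Then along a subsequence, some row of $(A_t,b_t)$ has norm bounded away from zero. Normalize that row to a unit vector $(a_t,c_t)$, and pass to a subsequence on which it converges to $(a,c)$. For $\gamma>0$ let $E_t=\{x:|a_t^\top g(x)+c_t|\le\gamma\}$. By (b), the marginal $q_{t,X}$ of $X$ satisfies $q_{t,X}(E_t)\to1$. On the other hand,
\[
\limsup_t\pi(E_t)\le\pi(|a^\top g+c|\le\gamma),
\]
and the right side tends to zero with $\gamma$. This contradicts \eqref{eq:summable}, because
\[
R(q_t)\ge\KL(q_{t,X}\|\pi)\ge q_{t,X}(E_t)\log\frac1{\pi(E_t)}-\log2 .
\]

\emph{Step 2: convergence of moments.} We have $M_t\to(\Id+D)/\beta$, a matrix of norm $\rho$. Jensen's inequality gives
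\begin{equation}\label{eq:jensen}
\Lambda_t(y)\ge(\E_\pi\theta_t)^\top y-\tfrac12\E_\pi f_t^\top M_tf_t .
\end{equation}
Fix $\rho'\in(\rho,1)$. By Step 1, for large $t$ and all $x,y$,
\[
q_t(x|y)\le e^{F_t(y)}\le\exp(\rho'|y|^2/2+|y|+1).
\]
This bound is integrable under $\cN(0,\Id)$, even after multiplication by a polynomial. Also $q_t(x|y)\to1$ pointwise. By dominated convergence, $\E_tg\to\E_\pi g$, and both $\Cov_t(g)$ and $\E\Cov_t(g|Y)$ tend to $\Cov_\pi(g)\succ0$.

\emph{Step 3: the recursion.} The same bound justifies Gaussian integration by parts:
\[
\Cov_t(Y,g)=\E\Cov_t(\theta_t,g\mid Y)=M_tA_t\,\E\Cov_t(g\mid Y).
\]
By \eqref{eq:ls},
\[
A_{t+1}=M_tA_t\,\bigl[\E\Cov_t(g\mid Y)\bigr]\Cov_t(g)^{-1}=M_tA_t(\Id+o(1)).
\]
Hence $\|A_t\|_2+|b_t|\le(\rho+o(1))^t$. Integration by parts also gives $k_t=\tr\E\Cov_t(\theta_t|Y)\le\E_t|\theta_t|^2$. Finally, \eqref{eq:gibbs} and \eqref{eq:jensen} imply
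\[
R(q_t)\le k_t-\E\Lambda_t(Y)\le\E_t|\theta_t|^2+\tfrac12\E_\pi f_t^\top M_tf_t=O(\|A_t\|_2^2+|b_t|^2).
\]
This proves (c). \qed

\section{Proof of Theorem~\ref{thm:nongauss}}\label{app:nongauss}

Fix an asymptotically stationary sequence. The two lemmas below require only $\beta>1$. Constants $c,C>0$ do not depend on $t$. We write $I_t^*$ for mutual information under $q_t^*$.

\subsection{Reduction to the Optimal Encoder}

\begin{lemma}[Limiting Normal Equations]\label{lem:transfer}
We have $c\Id\preceq\hS_t\preceq\Id$ and $\Sigma_t-\hS_t\to0$. Under both $q_t$ and $q_t^*$,
\begin{equation}\label{eq:normal}
\E f_t=o(1),\qquad\E f_tf_t^\top=\Id-\Sigma_t+o(1),\qquad\E f_tY^\top=\Id-\Sigma_t+o(1).
\end{equation}
Moreover $\limsup_t[I_t(X;V)-I_t^*(X;V)]\le0$, and the same holds with $Y$ in place of $V$.
\end{lemma}

\begin{proof}
By \eqref{eq:coercive} the rates $R(q_t)$ are bounded. By \eqref{eq:rate}, $\det\hS_t$ is bounded away from zero. Together with $\hS_t\preceq\Id$ this gives $\hS_t\succeq c\Id$. Now \eqref{eq:delta} gives $\Sigma_t-\hS_t\to0$, so $c\Id\preceq M_t\preceq C\Id$, and it then gives $\E|f_t-\hat f_t|^2\to0$. This proves \eqref{eq:normal} under $q_t$.

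\emph{Moments under $q_t^*$.} The losses are bounded, so $\E F_t(Y)\le C$. Averaging \eqref{eq:F} over $y'\sim p$ gives $F_t(y)\le\Psi(y):=C(1+|y|^2)$. For $u>0$ put $\varphi=(U_t-\Psi(Y)-u)_+$. By \eqref{eq:gibbs}, $\E_*e^{U_t-F_t}=1$, so $\E_*e^\varphi\le1+e^{-u}$. The entropy inequality gives
\[
\E\varphi\le\eps_t+e^{-u},\qquad\E_*\varphi\le e^{-u}.
\]
Let $\nu_t$ be the variation measure of the difference between the two joint laws of $(X,Y)$. By Pinsker's inequality its mass tends to zero. Its $Y$-marginal is at most $2p$, so $\int(u+\Psi)\,d\nu_t\to0$. Any fixed polynomial $P$ of degree at most two satisfies $|P(f_t,Y)|\le C(\varphi+u+\Psi(Y))$, with $C$ independent of $u$. Hence $\limsup_t|\E P-\E_*P|\le2Ce^{-u}$. Letting $u\to\infty$ proves \eqref{eq:normal} under $q_t^*$.

\emph{Information.} Let $V^{(j)}$ be finite quantizations of $V$ whose $\sigma$-fields increase to $\sigma(V)$. Since $\tilde Z$ is independent of $V$, we have $I_t(X;V|V^{(j)})\le I_t(X;V|V^{(j)},\tilde Z)$. The chain rule and Lemma~\ref{lem:info} give
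\begin{equation}\label{eq:quant}
I_t(X;V)\le I_t(X;V^{(j)})+\eps_t+C\bigl\|Y-\E[Y|V^{(j)},\tilde Z]\bigr\|_{L^2}.
\end{equation}
The two laws of $(X,V^{(j)})$ are at total variation distance $d_t\to0$. Take a maximal coupling and condition on whether the two pairs agree. This shows that the two values of $H(V^{(j)}|X)$ differ by at most $h_2(d_t)+d_t\log n_j$, where $h_2$ is binary entropy and $n_j$ is the number of values of $V^{(j)}$. Thus, for fixed $j$,
\[
I_t(X;V^{(j)})\le I_t^*(X;V^{(j)})+o(1)\le I_t^*(X;V)+o(1).
\]
The last term of \eqref{eq:quant} tends to zero as $j\to\infty$, by martingale convergence. This proves the claim for $V$. For $Y$, apply the argument with $V=Y$ and constant $\tilde Z$.
\end{proof}

\subsection{Identities at a Limit Point}

Let $\xi=\nabla\log p(Y)+Y$. If a smooth $\varphi$ has linear growth and an integrable Jacobian, then $\E\nabla\varphi(Y)=-\E[\varphi(Y)\nabla\log p(Y)^\top]$. This follows by inserting a cutoff and using dominated convergence. Affine choices of $\varphi$ give
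\[
\E\xi=0,\qquad\E\xi Y^\top=0,\qquad\E|\xi|^2=\cJ .
\]
Define, under $q_t^*$,
\begin{gather*}
N_t=\E\nabla^2\Lambda_t(Y),\qquad K_t=\E_*\theta_tY^\top,\qquad \theta_t^\perp=\bar\theta_t(Y)-\E\bar\theta_t(Y)-K_tY,\\
Q_t=\E\,\theta_t^\perp\theta_t^{\perp\top},\qquad \Xi_t=\E\,\theta_t^\perp\xi^\top .
\end{gather*}
Thus $\theta_t^\perp$ is the part of $\bar\theta_t(Y)$ orthogonal to affine functions. By \eqref{eq:gibbs}, the encoder score is $w=\theta_t(X)-\bar\theta_t(Y)$. Hence $N_t=\E_*ww^\top$ and $\Phi_t=\tr N_t$.

\begin{lemma}[Fisher Identities]\label{lem:ident}
Every subsequence has a further subsequence along which $(\Sigma_t,M_t,N_t,K_t,Q_t,\Xi_t)$ converges. The limit satisfies $0\prec\Sigma\preceq\Id$, $N\succeq0$, $Q\succeq0$ and
\begin{equation}\label{eq:ident}
K=M(\Id-\Sigma),\qquad K=N+\Xi,\qquad N+Q=K\Sigma M .
\end{equation}
Moreover, $|\tr(\Xi H)|\le\|H\|_2\sqrt{\cJ\tr Q}$ for every matrix $H$.
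\end{lemma}

\begin{proof}
Integration by parts gives $N_t=\E[\bar\theta_t(Y)(Y-\xi)^\top]=K_t-\Xi_t$. The law of total covariance gives
\[
\Cov_*(\theta_t)=N_t+\Cov\bar\theta_t(Y)=N_t+K_tK_t^\top+Q_t .
\]
By Lemma~\ref{lem:transfer}, all these matrices are bounded. Along a convergent subsequence, \eqref{eq:normal} gives $K=M(\Id-\Sigma)$ and $\Cov_*(\theta_t)\to M(\Id-\Sigma)M$. Therefore
\[
N+Q=M\bigl[(\Id-\Sigma)-(\Id-\Sigma)^2\bigr]M=K\Sigma M .
\]
The last claim is Cauchy--Schwarz applied to $\tr(\Xi_tH)=\E\,\xi^\top H\theta_t^\perp$.
\end{proof}

\subsection{Proof of Parts (a)--(c)}

It suffices to prove the bounds at each limit point. Write $x=\sqrt{\tr Q}$.

\emph{Part (a).} We have $\|\Sigma M\|_2=\|\Id+\Sigma D\|_2/\beta\le\rho$. Since $N\succeq0$, \eqref{eq:ident} gives
\[
\tr N+x^2=\tr(N\Sigma M)+\tr(\Xi\Sigma M)\le\rho\tr N+\rho\sqrt{\cJ}\,x .
\]
Hence $\alpha\tr N\le\rho\sqrt\cJ\,x-x^2\le\rho^2\cJ/4$, which is the first bound.

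For the second, put $S=\Sigma^{-1}-\Id$ and $d=\tr(D(\Id-\Sigma))\ge0$. Expanding $M$ gives
\[
\beta\tr K=\tr S+d,\qquad\beta^2\tr(K\Sigma M)=\tr S+2d+\tr\bigl(D^2(\Sigma-\Sigma^2)\bigr).
\]
Since $0\preceq\Sigma-\Sigma^2\preceq\Id-\Sigma\preceq S$, we have $d\le\ell\tr S$ and $\tr(D^2(\Sigma-\Sigma^2))\le\ell d$. The second expression is therefore at most $(1+\ell)(\tr S+d)$. Thus
\begin{equation}\label{eq:contract}
\tr N+x^2\le\rho\tr K .
\end{equation}
Combining this with $\tr K\le\tr N+\sqrt\cJ\,x$ gives $\alpha\tr K\le\sqrt\cJ\,x-x^2\le\cJ/4$. By Lemmas~\ref{lem:info} and~\ref{lem:transfer}, $I_t(X;Y)\le\eps_t+k_t\to\tr K$. This proves the second bound.

\emph{Part (b).} Apply the logarithmic Sobolev inequality to $y\mapsto\sqrt{q_t^*(x|y)}$ and integrate over $x\sim\pi$:
\[
I_t^*(X;Y)=\int\mathrm{Ent}\bigl(q_t^*(x|\cdot)\bigr)\,\pi(dx)\le\frac{C_{\rm LS}}2\,\Phi_t .
\]
Now use (a) and Lemma~\ref{lem:transfer}.

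\emph{Part (c).} After whitening, $Y=\sum_j\chi_jo_j$ for vectors with $\sum_jo_jo_j^\top=\Id$. With the other variables fixed, $o_j^\top\bar\theta_t(Y)$ is a smooth nondecreasing function of $\chi_j$ with linear growth. Therefore
\[
\tr K_t=\sum_j\E\bigl[\chi_j\,o_j^\top\bar\theta_t(Y)\bigr]\le\kappa\sum_jo_j^\top N_to_j=\kappa\tr N_t .
\]
By \eqref{eq:contract}, $0\le\tr K\le\kappa\rho\tr K$. Since $\kappa\rho<1$, we get $\tr K=0$, and so $I_t(X;Y)\to0$. \qed

\section{Proof of Theorem~\ref{thm:ceiling}}\label{app:ceiling}

\emph{Step 1: Fisher information about $Y$.} Work along a subsequence as in Lemma~\ref{lem:ident}. Gaussian data have $\xi=0$, so $N=K=M(\Id-\Sigma)$. Because $N$ is symmetric, $M$ commutes with $\Sigma$, and hence so does $D$. Choose a common orthonormal eigenbasis. Let $\varsigma_i$ and $d_i=2\lambda\mu_i$ be the eigenvalues of $\Sigma$ and $D$. Then $N$ is diagonal, with entries
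\[
N_{ii}=\beta^{-1}(\varsigma_i^{-1}+d_i)(1-\varsigma_i).
\]
The relation $N\preceq N+Q=N\Sigma M$ shows that either $N_{ii}=0$ or $1+d_i\varsigma_i\ge\beta$. In the second case $\tau/\mu_i\le\varsigma_i\le1$. The formula for $N_{ii}$ is decreasing in $\varsigma_i\in(0,1]$ and equals $\mu_i/\tau-1$ at $\varsigma_i=\tau/\mu_i$. Therefore
\begin{equation}\label{eq:Nbar}
N\preceq\bar N:=(\Sigma_Y/\tau-\Id)_+ .
\end{equation}

\emph{Step 2: Fisher information about $V$.} This step is Blachman's argument \cite{blachman}. Standardize $V$, so that $Y=LV+\zeta$ with $V\sim\cN(0,\Id_s)$, $\zeta\sim\cN(0,\Omega)$, $\Omega=\sigma^2\Sigma_Y^{-1}$ and $LL^\top=\Id-\Omega$. Let $\bar w$ be the gradient of $a\mapsto\log\E\,q_t^*(x|a+\zeta)$, evaluated at $x=X$ and $a=LV$. We may differentiate either $q_t^*$ or the Gaussian density, since for fixed $x$ both $q_t^*(x|y)$ and its gradient grow at most exponentially in $y$. The two choices give
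\[
\bar w=\E_*[w\mid X,V]=\E_*[\Omega^{-1}\zeta\mid X,V].
\]
Since $\E_*[w\mid V,\zeta]=0$, the vector $w$ is uncorrelated with $\zeta$ and with $V$. Put $H=(\Id+\Omega\bar N)^{-1}$. Then $\bar w$ is a conditional expectation of $Hw+(\Id-H)\Omega^{-1}\zeta$, so
\[
\E_*\bar w\bar w^\top\preceq HN_tH^\top+(\Id-H)\Omega^{-1}(\Id-H)^\top .
\]
The matrices $\Omega$ and $\bar N$ commute. By \eqref{eq:Nbar}, the limit of the right side is at most $\bar N(\Id+\Omega\bar N)^{-1}$.

\emph{Step 3: mutual information.} Stam's inequality \cite{stam}, in matrix form, states that a density on $\R^s$ with finite second moments and Fisher matrix $J$ has entropy at least $\frac12\log\det(2\pi eJ^{-1})$. The score of $V$ given $X$ is $-V+L^\top\bar w$. Its Fisher matrix therefore has mean $\Id+L^\top\E_*[\bar w\bar w^\top]L$. Apply Stam's inequality conditionally on $X$ and use concavity of $\log\det$:
\[
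I_t^*(X;V)\le\tfrac12\log\det\bigl(\Id+L^\top\E_*[\bar w\bar w^\top]L\bigr).
\]
By Step 2 and $LL^\top=\Id-\Omega$, the limit superior is at most
\[
\tfrac12\log\det\bigl[\Id+\bar N(\Id+\Omega\bar N)^{-1}(\Id-\Omega)\bigr]
=\tfrac12\log\frac{\det(\Id+\bar N)}{\det(\Id+\Omega\bar N)}=I_{\max}.
\]
Lemma~\ref{lem:transfer} transfers the bound to $I_t(X;V)$.

\emph{Step 4: attainment.} Use an orthonormal eigenbasis $e_i$ of $\Sigma_Y$. Call $i$ active if $\mu_i>\max(\tau,\sigma^2)$; there are at most $s$ active indices. Set
\[
f(x)=\sum_{i\text{ active}}\sqrt{1-\tau/\mu_i}\;x_ie_i .
\]
Let $\Sigma$ be diagonal, with entries $\tau/\mu_i$ at active indices and $1$ elsewhere. At an active index, $M_{ii}=(\mu_i/\tau+2\lambda\mu_i)/\beta=\mu_i/\tau=\Sigma_{ii}^{-1}$. Thus $q^*$ is the Bayes posterior for $X\sim\cN(0,\Id_m)$ and $Y|X\sim\cN(f(X),\Sigma)$. The $Y$-marginal of this pair is $\cN(0,\Id)$, so its joint law is also the one generated by the data and $q^*$. Hence $(\hat f,\hS)=(f,\Sigma)$, and $(q^*,f,\Sigma)$ is stationary. The nonzero squared canonical correlations of $X$ and $V$ are $(1-\tau/\mu_i)(1-\sigma^2/\mu_i)$ for active $i$, which gives $I(X;V)=I_{\max}$.

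Finally, $\Gamma\ne0$ implies $\mu_1>\sigma^2$. So $I_{\max}>0$ exactly when $\tau<\mu_1$, that is, when $\beta<1+2\lambda\mu_1$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\emph{Step 1: a stationary model.} We construct it before whitening. For $v>0$ let $p_v(y)\propto(\cosh y)^{2\beta}e^{-y^2/(2v)}$. Let $\pi$ be uniform on $\{-1,1\}$, and take
\[
q(x|y)\propto e^{xy},\qquad f(x)=ax,\qquad a=\E[Y\tanh Y],\qquad\Sigma=\E Y^2-a^2 .
\]
Since $\E X=0$ and $\E XY=a$, we have $\delta=0$. The optimal encoder is proportional to $e^{axy/(\beta\Sigma)}$. The model is therefore stationary at any zero of the continuous function
\[
\psi(v)=a-\beta(\E Y^2-a^2).
\]
As $v\to0$, the variable $Y/\sqrt v$ converges to a standard Gaussian with all moments. Hence $a\sim v$, $\E Y^2\sim v$ and $\psi(v)\sim(1-\beta)v<0$.

The density of $|Y|$ on $(0,\infty)$ is proportional to
\[
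e^{-(y-2\beta v)^2/(2v)}\,(1+e^{-2y})^{2\beta}.
\]
The second factor lies in $[1,4^\beta]$ and equals $1+O(e^{-2\beta v})$ for $y\ge\beta v$. The law $\cN(2\beta v,v)$ gives mass at most $e^{-\beta^2v/2}$ to $\{y<\beta v\}$. Hence, as $v\to\infty$, we have $\E|Y|=2\beta v+o(1)$ and $\operatorname{Var}|Y|=v+o(1)$. Since $0\le y(1-\tanh y)\le2ye^{-2y}$ for $y\ge0$, the difference $\E|Y|-a$ is exponentially small in $v$. Therefore $\E Y^2-a^2=v+o(1)$ and $\psi(v)=\beta v+o(1)>0$. By continuity, $\psi$ has a zero.

\emph{Step 2: equality.} At this zero, $\Lambda(y)=\log\cosh y+\text{const}$. Thus $\log p-2\beta\Lambda$ is a quadratic polynomial, and this remains true after whitening. So $\xi-2\beta\theta^\perp$ is affine in $Y$. It is also orthogonal to affine functions, and hence it vanishes. This gives $\Xi=2\beta Q$ and $\cJ=4\beta^2Q$. Moreover $Q>0$, because $\tanh$ is not affine. Since $\Sigma M=1/\beta$, the identities \eqref{eq:ident} read $N+Q=(N+2\beta Q)/\beta$. Therefore
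\[
\Phi=N=\frac{\beta Q}{\beta-1}=\frac{\cJ}{4\beta(\beta-1)} .
\]
This proves the proposition. \qed

\end{document}
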